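\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\H{{\mathrm{\scriptscriptstyle H}}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cn}{\mathcal{CN}}
\newcommand{\Tr}{\mathop{\mathsf{Tr}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\ph}{\mathrm{ph}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{Exact Minimax Estimation for Phase Synchronization\\ with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study phase synchronization when the measurements $Y_{jk}=z_j\bar z_k+\sigma W_{jk}$, each available with probability $p$, are too numerous to be stored. An estimator reads them $K$ times in a random order and keeps $S$ bits. Its computation is unrestricted. Let $\tau=np/\sigma^2>1$, and let $\gamma$ be the positive root of $\gamma=\tau(1-e^{-\gamma})$. For $p=n^{-o(1)}$, $\tau=n^{o(1)}$ and $n\log^2n\leq S\leq n^{2-c}$, we prove that nontrivial estimation has a sharp threshold at $K=\gamma^{-1}\log(n^2/S)$ passes. Above the threshold, as $\tau\to\infty$, the minimax risk under the squared $\ell_2$ loss is
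$$(1+o(1))\,\frac{\sigma^2}{2p}\Big/\min\Big\{1,\;K-\tau^{-1}\log\frac{n^2}{S}\Big\}.$$
In particular, at a constant signal-to-noise ratio, every algorithm with $n^{2-c}$ bits needs as many passes as the power method, up to a constant factor. The lower bound rests on a recursive inequality for the Fisher information of the memory states. It is attained by a sliding-window power method.
\end{abstract}

\section{Introduction}

In phase synchronization \cite{singer}, a vector $z\in\CC_1^n$, where $\CC_1=\{x\in\CC:|x|=1\}$, has to be recovered from pairwise comparisons
\begin{equation}
Y_{jk}=z_j\bar z_k+\sigma W_{jk},\qquad 1\leq j<k\leq n. \label{eq:model}
\end{equation}
The $W_{jk}$ are independent $\cn(0,1)$ variables, and $Y_{jk}$ is available only if an independent variable $A_{jk}\sim\mathrm{Bernoulli}(p)$ equals one. The accuracy of $\widehat z\in\CC_1^n$ is measured up to a global phase by
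$$\ell(\widehat z,z)=\min_{a\in\CC_1}\|a\widehat z-z\|^2=2\big(n-|\widehat z^{\H}z|\big).$$
A random guess has risk $(2-o(1))n$. The signal-to-noise ratio of the problem is $\tau=np/\sigma^2$.

The problem is well understood when all the data can be stored. For $p=1$, one can beat a random guess when $\tau>1$ and not when $\tau<1$ \cite{pwbm}. Gao and Zhang \cite{gz} proved that for $\tau\to\infty$ the minimax error is
\begin{equation}
(1+o(1))\frac{\sigma^2}{2p}, \label{eq:gz}
\end{equation}
and that it is attained by the maximum likelihood estimator and by the generalized power method of \cite{boumal}. Semidefinite programming \cite{gz2} and the spectral method \cite{zhang} attain it as well.

The analysis in \cite{gz} shows that one multiplication by the data matrix turns a rate-optimal estimate into an exactly optimal one. That step reads each measurement once and stores $O(n)$ numbers. The initial estimate is more expensive. It is an eigenvector, and at a constant $\tau$ the usual ways to compute it either store the matrix or read it about $\log n$ times. This raises the question of whether the expense belongs to these algorithms or to the problem, and of what replaces (\ref{eq:gz}) when it cannot be paid.

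A logarithmic overhead is familiar in streaming principal component analysis \cite{mcj}, and is known to be necessary for online gradient descent \cite{bgj}. The closest lower bound is that of Simchowitz, El Alaoui and Recht \cite{ser}. They showed that a spiked Wigner matrix requires $\Omega(\log n)$ queries if it can only be accessed through matrix-vector products. For algorithms restricted only by their memory, there are lower bounds for parity learning \cite{raz}, linear regression \cite{ssv}, higher-order tensor PCA \cite{dh}, and constraint satisfaction with sublinear memory \cite{fmw}. There are also one-pass lower bounds for eigenvectors of specially constructed streams of rows \cite{px,kw}. None of these excludes an estimator for (\ref{eq:model}) that works at a constant $\tau$ with one pass and $n^{1.01}$ bits.

To state our result, give each pair an independent arrival time $U_{jk}$, uniform on $[0,1]$. We call $(A,U)$ the \emph{design}. One \emph{pass} presents the records $(U_{jk},j,k,Y_{jk})$ with $A_{jk}=1$ in order of arrival. An \emph{$(S,K)$-estimator} makes $K$ passes over this same sequence and maintains a state in $\{0,1\}^S$. After each record, the new state is an arbitrary measurable function of the old state, the record, the number of the pass and a random seed. The seed is not charged to the memory. The output is a function of the final state and the seed. Define
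$$R(S,K)=\inf_{(S,K)\text{-estimators }\widehat z}\ \sup_{z\in\CC_1^n}\E_z\,\ell(\widehat z,z).$$
All parameters may depend on $n$. We assume that for a fixed $c_0>0$,
\begin{equation}
1+c_0\leq\tau\leq n^{o(1)}\qquad\text{and}\qquad n\log^2n\leq S\leq n^{2-c_0}p. \label{eq:cond}
\end{equation}
Thus the memory can hold an estimate, but is polynomially smaller than the data. Let $\gamma=\gamma(\tau)$ be the positive solution of
\begin{equation}
\gamma=\tau(1-e^{-\gamma}). \label{eq:gamma}
\end{equation}
It satisfies $\tau-1\leq\gamma\leq\tau$.

\begin{thm}\label{thm:main}
Assume (\ref{eq:cond}) and $p=n^{-o(1)}$. Fix $\eta\in(0,1)$.
\begin{enumerate}
\item If $K\gamma\leq(1-\eta)\log(n^2/S)$, then $R(S,K)=(2-o(1))n$.
\item If $K\gamma\geq(1+\eta)\log(n^2/S)$, then $R(S,K)\leq(2-c)n$ for some constant $c>0$ and all large $n$. If in addition $\tau\to\infty$, then
\begin{equation}
R(S,K)=(1+o(1))\,\frac{\sigma^2}{2p}\cdot\frac{1}{\min\big\{1,\;K-\tau^{-1}\log(n^2/S)\big\}}. \label{eq:main}
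\end{equation}
\end{enumerate}
The upper bounds are attained in polynomial time.
\end{thm}

The theorem says that every estimator has a burn-in period of $\gamma^{-1}\log(n^2/S)$ passes. Its risk is (\ref{eq:gz}) computed from only those measurements that it sees after that period. For example, take $p=1$, $K=1$ and $S=n^{2-\alpha}$ with $\alpha\in(0,1)$. The threshold is $\sigma^2=n/(\alpha\log n)$, and below this noise level the risk is asymptotically
$$\frac{\sigma^2}{2}\Big(1-\frac{\alpha\sigma^2\log n}{n}\Big)^{-1}.$$
At the other extreme, for a fixed $\tau>1$ the number of passes needed is $(1+o(1))\alpha\log n/\gamma(\tau)$.

Two cases are not settled exactly. For bounded $\tau$ we locate the threshold but do not compute the risk above it. For polynomially small $p$, our lower bound holds with $\log(n^2p/S)$ and our upper bound with $\log(n^2/S)$. Under (\ref{eq:cond}) these determine the threshold up to a constant factor.

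The lower bound follows the mutual information $I(t)$ between $z$ and the history of the memory, with time $t$ measured in passes. We show that the measurements read at time $t$ contribute information in proportion to $I(t)$. This contribution replaces the one they made in earlier passes, and is not added to it. In the limit,
\begin{equation}
I(t)\lesssim\tau\int_{t-1}^tI(s)\,\mathrm{d}s+\frac{S}{\sigma^2}. \label{eq:delay}
\end{equation}
The growth rate of this delay inequality is the root of (\ref{eq:gamma}). The burn-in period is the time that $I(t)$ needs to grow from $S/\sigma^2$ to $n$.

The main difficulty is that the noise is no longer fresh after the first pass. Its conditional law given the memory depends on $z$, and might single out the direction of $z$. We remove this dependence by conditioning on a \emph{less noisy} copy of one short segment of the stream. The copy retains almost none of the noise, so the sharp constant survives. The segment is so short that the copy is still far below the recovery threshold.

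Some of our ingredients are standard. The product structure of transcripts is basic in distributed estimation \cite{bgmnw}. Fisher information was used under communication constraints in \cite{bho}, and was compared with mutual information through logarithmic Sobolev inequalities in \cite{alpc}. We treat the posterior of a short segment by the decomposition of Bauerschmidt and Bodineau \cite{bb}. Our algorithm is a block version of the non-backtracking iteration \cite{redemption}, and is related to mini-batch message passing \cite{mktz}. Its last step is the one analyzed in \cite{gz}.

\paragraph{Paper Organization.} Section \ref{sec:key} states the lemma behind (\ref{eq:delay}). Section \ref{sec:lower} derives the lower bounds from it, and Section \ref{sec:upper} gives the matching algorithm. The remaining proofs are in Section \ref{sec:proof}.

\paragraph{Notation.} Arrays indexed by pairs are extended to Hermitian matrices with zero diagonal, and $\circ$ is the entrywise product. We identify $\CC^m$ with $\mathbb{R}^{2m}$, with inner product $\langle x,y\rangle=\re(x^{\H}y)$. Covariance matrices and expressions $x^{\T}Dx$ refer to this real structure. The map $\ph$ divides each entry of a vector by its modulus, with $\ph(0)=1$. We write $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $D_+$ for the positive part of a symmetric matrix. Logarithms are natural. The constants $c,C$ may change from line to line.

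\section{A Key Lemma}\label{sec:key}

Let $z_j=e^{i\theta_j}$ with independent uniform angles. Fix the design and the seed. The lower bounds will therefore hold even if the estimator knows the entire design in advance.

Cut $[0,1]$ into $T$ equal intervals, and call the records in the $b$th interval \emph{block $b$}. The estimator runs for $KT$ steps. At step $t$ it reads the block $b(t)\in\{1,\ldots,T\}$ with $b(t)\equiv t \pmod T$. Let $m_t$ be its state after that step, and let $\Pi_t=(m_1,\ldots,m_t)$. Define
$$I_t=I(z;\Pi_t),\qquad J_t=\E\sum_{j=1}^n\Big(\frac{\partial}{\partial\theta_j}\log\PP(\Pi_t\mid z)\Big)^2.$$

\begin{lemma}\label{lem:key}
There is a universal constant $C_0$ with the following property. Let $0<\epsilon\leq1/12$. Suppose that the graph of every block has maximum degree at most $d$, where $\log n\leq d\leq\epsilon^3\sigma^2/C_0$. Then for every $(S,K)$-estimator there are numbers $F_t\geq0$, with $F_t=0$ for $t\leq0$, such that for $1\leq t\leq KT$,
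\begin{align}
2I_t\leq J_t&\leq\sum_{s=t-T+1}^tF_s, \label{eq:k1}\\
F_t&\leq(1+C_0\epsilon)\frac{2d}{\sigma^2}\,n, \label{eq:k2}\\
F_t&\leq(1+C_0\epsilon)\frac{2d}{\sigma^2}\,I_t+\frac{C_0\,tS}{\epsilon^3\sigma^2}. \label{eq:k3}
\end{align}
\end{lemma}

One can think of $F_t$ as the Fisher information extracted from block $b(t)$ in all readings up to step $t$. The sum in (\ref{eq:k1}) contains only the latest reading of each block. Inequality (\ref{eq:k2}) bounds $F_t$ by the information present in the block. The substance of the lemma is (\ref{eq:k3}): apart from what it can store verbatim, an estimator that knows $I_t$ nats about $z$ extracts at most a fraction $I_t/n$ of that information.

We now solve the recursion. Put $\varphi(x)=(1-e^{-x})/x$, so that $\tau\varphi(\gamma)=1$. We have $\gamma\geq c_0$, and $\mathrm{d}\log\varphi/\mathrm{d}\log x=x/(e^x-1)-1$ is negative and bounded away from zero on $[c_0/2,\infty)$. Hence, for $0<\eta\leq1/2$,
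\begin{equation}
\tau\varphi((1+\eta)\gamma)\leq1-c\eta,\qquad\tau\varphi((1-\eta)\gamma)\geq1+c\eta, \label{eq:phi}
\end{equation}
where $c$ depends only on $c_0$.

Assume (\ref{eq:cond}). Let $\epsilon$ be a small multiple of $\eta$, and set $T=\lceil2C_0\tau/\epsilon^3\rceil$ and $d=(1+\epsilon)np/T$. By Lemma \ref{lem:graph}, the hypothesis of Lemma \ref{lem:key} holds for a set of designs of probability $1-o(1)$. We call these designs \emph{regular}. For a regular design, (\ref{eq:k1}) and (\ref{eq:k3}) give
$$I_t\leq(1+C\epsilon)\frac{\tau}{T}\sum_{s=0}^{T-1}I_{t-s}+N,\qquad N=\frac{C_0KT^2S}{\epsilon^3\sigma^2},$$
with $I_t=0$ for $t\leq0$. Let $x=(1+\eta)\gamma$ and $V=\max_te^{-xt/T}I_t$. Since $\sum_{s=0}^{T-1}e^{-xs/T}\leq e^{x/T}T\varphi(x)$ and $x/T\leq\epsilon$, we obtain
$$V\leq(1+C\epsilon)(1-c\eta)V+N\leq(1-c\eta/2)V+N.$$
Write $\Lambda_p=\log(n^2p/S)$, so that $S/\sigma^2=\tau ne^{-\Lambda_p}$. We have shown that
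\begin{equation}
I_t\leq C_\eta K\tau^3\,n\exp\Big((1+\eta)\gamma\frac tT-\Lambda_p\Big),\qquad1\leq t\leq KT. \label{eq:growth}
\end{equation}

\section{Minimax Lower Bound}\label{sec:lower}

Below the threshold, the bound (\ref{eq:growth}) on $I_t$ is all that we need. For the exact risk we use $J_t$ and the following form of van Trees' inequality \cite{gl}.

\begin{lemma}\label{lem:vt}
In the setting of Section \ref{sec:key}, let $\widehat z\in\CC_1^n$ be a function of $\Pi_t$, and let $r=\E\,\ell(\widehat z,z)$. Then $n-1-r\leq\sqrt{rJ_t}$.
\end{lemma}

\begin{thm}\label{thm:lower}
Assume (\ref{eq:cond}), and fix $\eta\in(0,1/2]$.
\begin{enumerate}
\item Suppose that $K\gamma\leq(1-\eta)\Lambda_p$. For uniform $z$, every unit vector $x$ computed with $S$ bits and $K$ passes satisfies $\E|x^{\H}z|^2=o(n)$. Consequently $R(S,K)=(2-o(1))n$.
\item Suppose that $\tau\to\infty$ and $K\tau\geq(1+\eta)\Lambda_p$. Then
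$$R(S,K)\geq(1-o(1))\frac{\sigma^2}{2pq},\qquad q=\min\{1,K-\Lambda_p/\tau\}.$$
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to bound the Bayes risk uniformly over seeds and regular designs. Note that $\Lambda_p\geq c_0\log n$.

In the first case $K=O(\log n)$, and (\ref{eq:growth}) gives $I_{KT}\leq n^{1+o(1)}e^{-\eta^2\Lambda_p}=o(n)$. Apply Lemma \ref{lem:gibbs}(b) to the posterior of $z$ given $\Pi_{KT}$, with $H=0$ and $B=xx^{\H}$. This gives $\E|x^{\H}z|^2\leq C(I_{KT}+1)=o(n)$. For the risk, take $x=\widehat z/\sqrt n$.

In the second case $q\geq\eta/(1+\eta)$. Use the construction of Section \ref{sec:key} with a small $\eta'$ in place of $\eta$. We claim that for large $n$,
\begin{equation}
J_{KT}\leq(1+C_\eta\eta')\,2n\tau q. \label{eq:Jbound}
\end{equation}
If $q=1$, this follows from (\ref{eq:k1}) and (\ref{eq:k2}). If $q<1$, then $K<1+K/(1+\eta)$, so $K$ and $\Lambda_p/\tau$ are at most $1+1/\eta$. For $t/T\leq(1-\eta')\Lambda_p/\tau$, inequalities (\ref{eq:growth}) and (\ref{eq:k3}) give $F_t\leq n^{1-c}$ with $c=c(\eta')>0$. Since $T=n^{o(1)}$, these steps contribute $o(n)$ to (\ref{eq:k1}). There are at most $T(q+\eta'\Lambda_p/\tau)+1$ other steps. By (\ref{eq:k2}), each contributes at most $(1+C\eta')2n\tau/T$. This proves (\ref{eq:Jbound}).

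If the Bayes risk $r$ is at most $n/(2\tau q)=o(n)$, Lemma \ref{lem:vt} gives $r\geq(1-o(1))n^2/J_{KT}$. Now use (\ref{eq:Jbound}) and $n/\tau=\sigma^2/p$, and let $\eta'\to0$.
\end{proof}

The first part has a consequence in numerical linear algebra.

\begin{corollary}\label{cor:eig}
Fix $\alpha\in(0,1)$. Consider Hermitian $n\times n$ matrices whose largest eigenvalue is at least $30$ times the absolute value of every other eigenvalue. Suppose that an algorithm reads the entries of the upper triangle of any such matrix in random order, and uses $n^{2-\alpha}$ bits. Suppose that with probability at least $1/2$ it returns a unit vector $x$ with $|x^{\H}v|\geq1/2$, where $v$ is the leading unit eigenvector. Then it makes $\Omega(\log n)$ passes.
\end{corollary}

\begin{proof}
Take $p=1$ and $\tau=10^4$. With probability $1-o(1)$ we have $\op{Y/\sigma^2-\tau zz^{\H}/n}\leq300$. The eigenvalue condition then holds by Weyl's inequality. By the Davis--Kahan theorem, $v$ is within $0.1$ of $z/\sqrt n$ up to a phase. Thus $|x^{\H}z|\geq0.4\sqrt n$ with probability at least $1/2-o(1)$, and Theorem \ref{thm:lower} applies.
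\end{proof}

\section{Optimality of a Sliding-Window Power Method}\label{sec:upper}

Throughout this section $\Lambda=\log(n^2/S)$ and $u=z/\sqrt n$.

\subsection{Sliding-Window Iteration}

Lemma \ref{lem:key} suggests how an optimal method should behave. It should use everything it knows when it reads a block, and it should discard what that block contributed in the previous pass. Let $H_b$ be the Hermitian matrix with entries $Y_{jk}/\sigma^2$ on block $b$ and zero elsewhere.

\begin{algorithm}[H]
\KwIn{The number of blocks $T$, a window $w<T$, a width $r$ and a number of steps $t_{\max}$.}
\KwOut{A vector $x\in\CC^n$ with $\|x\|\leq1$.}
Draw $v_0,v_{-1},\ldots,v_{1-w}\in\CC^{n\times r}$ with independent $\cn(0,1)$ entries\;
\For{$t=1,\ldots,t_{\max}$}{while reading block $b(t)$, accumulate $v_t=H_{b(t)}(v_{t-1}+\cdots+v_{t-w})$, then discard $v_{t-w}$\;}
Stack $v_{t_{\max}},\ldots,v_{t_{\max}-w+1}$ into a $wn\times r$ matrix, and return the first $n$ coordinates of its leading left singular vector.
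\caption{Sliding-Window Power Method}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:burn}
Assume (\ref{eq:cond}), and fix $\eta>0$. The parameters of Algorithm \ref{alg} can be chosen so that it uses $o(S)$ bits and stops after at most $(1+\eta)\Lambda/\gamma$ passes, counted fractionally. Moreover, there is a constant $c_\eta>0$ such that for large $n$ and every $z\in\CC_1^n$,
$$\PP_z\big(|x^{\H}u|\geq c_\eta\big)\geq1-n^{-c_\eta}.$$
\end{lemma}

\subsection{Refinement}

For a time interval of length $\omega$, let $\bar Y$ be the matrix with entries $Y_{jk}/(np\omega)$ on the records of that interval and zero elsewhere. After the burn-in period we use two consecutive intervals and compute
\begin{equation}
z'=\ph(\bar Y_1x),\qquad\widehat z=\ph(\bar Y_2z'). \label{eq:refine}
\end{equation}

\begin{thm}\label{thm:upper}
Assume (\ref{eq:cond}) and $K\gamma\geq(1+\eta)\Lambda$ for a fixed $\eta>0$. Then $R(S,K)\leq(2-c)n$ for some constant $c>0$ and all large $n$. If also $\tau\to\infty$, then
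$$R(S,K)\leq(1+o(1))\frac{\sigma^2}{2pq},\qquad q=\min\{1,K-\Lambda/\tau\}.$$
\end{thm}

\begin{proof}
Let $x$ be given by Lemma \ref{lem:burn}, and put $B=2/c_\eta$. Draw independent $\widehat z_j\in\CC_1$ with mean $\sqrt nx_j/B$ if $\sqrt n|x_j|\leq B$, and with mean zero otherwise. The discarded coordinates of $x$ have $\ell_1$ norm at most $\sqrt n/B$. On the event of the lemma, the conditional mean of $\widehat z^{\H}z$ therefore has modulus at least $c_\eta^2n/4$. This proves the first claim.

Now let $\tau\to\infty$, and run Algorithm \ref{alg} with a small $\eta'$ in place of $\eta$. We have $\gamma\geq\tau-1$ and $K-\Lambda/\tau\geq\eta\Lambda/\tau$. Hence for large $n$ a final portion of the last pass, of length $q'=(1-2\eta'/\eta)q$, is still unread. Split it into intervals of lengths $\eta'q'$ and $\omega=(1-\eta')q'$, and apply (\ref{eq:refine}). Both lengths are bounded below. In the rest of the proof, constants may depend on $\eta$ and $\eta'$.

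By Lemma \ref{lem:graph}, $\bar Y_l=uu^{\H}+E_l$ with $\op{E_l}\leq C/\sqrt\tau$ for $l=1,2$. These bounds and the event of Lemma \ref{lem:burn} hold with probability $1-O(n^{-c})$. The complement contributes $o(n/\tau)$ to the risk. We will use the inequality $|\ph(y+e)-\ph(y)|\leq2|e|/|y|$. Applied to $\bar Y_1x=(u^{\H}x)u+E_1x$, it gives $\ell(z',z)\leq Cn/\tau$.

Rotate $z'$, and with it $\widehat z$, so that $\|z'-z\|^2=\ell(z',z)$. Put $y=\bar Y_2z$. Then
$$e=\bar Y_2z'-y=-\frac{\ell(z',z)}{2n}z+E_2(z'-z)$$
satisfies $\|e\|^2\leq Cn/\tau^2$. These estimates are deterministic, so it does not matter that the data were used before. They also absorb the errors of arithmetic with $O(\log n)$ bits per number. We obtain
$$\|\widehat z-z\|\leq\|\ph(y)-z\|+4\|e\|+2\sqrt{\#\{j:|y_j|<1/2\}}.$$
Given a design with the degrees in Lemma \ref{lem:graph}, $\bar z_jy_j$ is complex Gaussian with real mean $1+o(1)$ and variance $(1+o(1))/(\tau\omega)$. Hence $\E|\ph(y_j)-z_j|^2=(1+o(1))/(2\tau\omega)$ and $\PP(|y_j|<1/2)\leq e^{-c\tau}$. By Minkowski's inequality, the risk is at most $(1+o(1))n/(2\tau\omega)$. Let $\eta'\to0$.
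\end{proof}

When $p=n^{-o(1)}$ we have $\Lambda_p=(1-o(1))\Lambda$. Above the threshold $K-\Lambda/\tau\geq\eta\Lambda/\tau$, so the two values of $q$ in Theorems \ref{thm:lower} and \ref{thm:upper} have ratio $1+o(1)$. This proves Theorem \ref{thm:main}.

\section{Proofs}\label{sec:proof}

Section \ref{sec:aux} contains the auxiliary results. Lemmas \ref{lem:key}, \ref{lem:vt} and \ref{lem:burn} are proved in Sections \ref{sec:pfkey}, \ref{sec:pfvt} and \ref{sec:pfburn}.

\subsection{Some Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}\label{lem:graph}
If a fixed graph $A'$ has maximum degree at most $d$, where $d\geq\log n$, then $\op{A'\circ W}\leq C\sqrt d$ with probability at least $1-n^{-10}$. If $A'$ is an Erd\H{o}s--R\'enyi graph with edge probability $p'$ and $np'/\log n\to\infty$, then with probability at least $1-n^{-10}$ all its degrees are $(1+o(1))np'$ and $\op{A'-\E A'}\leq C\sqrt{np'}$.
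\end{lemma}

The norm bounds are those of \cite{bvh} and \cite{lr}, and the degree bound is Bernstein's inequality. The records in a time interval of length $\omega$ form such a graph with $p'=p\omega$. Under (\ref{eq:cond}) we have $np\geq n^{c_0}$ and $\sigma^2\geq n^{c_0-o(1)}$. The lemma therefore applies simultaneously to all the intervals that we use.

\begin{lemma}\label{lem:gibbs}
Let $H$ be Hermitian with $\op H\leq\beta$, where $0<\beta\leq1/12$. Let $\mu$ be the law on $\CC_1^n$ with density proportional to $\exp(z^{\H}Hz)$, and let $\nu$ be any law on $\CC_1^n$.
\begin{enumerate}
\item[(a)] $\E_\mu|y^{\H}z|^2\leq2\|y\|^2$ for all $y\in\CC^n$.
\item[(b)] For Hermitian $0\preceq B\preceq I$ and $0<\epsilon<1$,
$$\E_\nu\,z^{\H}Bz\leq\frac{1+4\beta}{1-\epsilon}\Big(\KL(\nu\|\mu)+\frac{\Tr B}{\epsilon}\Big).$$
\item[(c)] There is a coupling of $z\sim\nu$ and $z'\sim\mu$ with $\E\|z-z'\|^2\leq C\,\KL(\nu\|\mu)$, where $C$ is universal.
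\end{enumerate}
\end{lemma}

\begin{proof}
We follow \cite{bb}. Let $M=H+2\beta I$, so that $\beta I\preceq M\preceq3\beta I$. For $z\sim\mu$, put $h=Mz+M^{1/2}g$ with an independent $g\sim\cn(0,I)$. The joint density of $(z,h)$ is proportional to $\exp(-h^{\H}M^{-1}h+2\langle h,z\rangle)$. Thus the conditional law $\mu_h$ of $z$ is a product of von Mises laws. The density of $h$ is proportional to $\exp(-h^{\H}M^{-1}h+\Psi(h))$, where $\Psi(h)=\sum_j\log\mathcal{I}_0(2|h_j|)$ and $\mathcal{I}_0$ is the modified Bessel function.

The function $\Psi$ is convex. The product formula $\mathcal{I}_0(2x)=\prod_k(1+c_kx^2)$, with $c_k>0$ and $\sum_kc_k=1$, gives $\nabla^2\Psi\preceq2I$. So the law of $h$ is symmetric, and its negative log-density has Hessian at least $(\frac{2}{3\beta}-2)I\succeq\frac{1}{2\beta}I$. By the Bakry--\'Emery criterion \cite{bgl}, a centered $\lambda$-Lipschitz function $f$ satisfies $\E e^{f(h)}\leq e^{\beta\lambda^2}$. The law of $h$ also satisfies the transport inequality in (c), with constant $4\beta$.

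For $y\in\CC^n$, the function $\langle y,\nabla\Psi(h)\rangle$ is odd and $2\|y\|$-Lipschitz. Hence
\begin{equation}
\E_\mu e^{2\langle y,z\rangle}=\E\,e^{\Psi(h+y)-\Psi(h)}\leq e^{\|y\|^2}\E\,e^{\langle y,\nabla\Psi(h)\rangle}\leq e^{(1+4\beta)\|y\|^2}. \label{eq:subg}
\end{equation}
Expanding at zero in the directions $y$ and $iy$ gives (a). For (b), let $s=(1-\epsilon)/(1+4\beta)$. Take $y=\sqrt sB^{1/2}g$ in (\ref{eq:subg}) and average over $g\sim\cn(0,I)$. This gives
$$\E_\mu e^{sz^{\H}Bz}\leq\det(I-(1-\epsilon)B)^{-1}\leq e^{\Tr B/\epsilon}.$$
The variational formula for relative entropy now yields (b).

For (c), we first show that every von Mises law is a $C$-Lipschitz image of $\mathcal{N}(0,1)$. Let $f(x)\propto e^{\lambda\cos x}$ be a density on $[-\pi,\pi]$, with $\lambda\geq0$ and upper tail $\bar F$. For $0\leq x\leq y\leq\pi$ we have $\cos x-\cos y\geq2(y-x)^2/\pi^2$. So $\xi=\bar F(x)/f(x)$ is at most $C/\sqrt{1+\lambda}$. Since $f\geq e^{-2\lambda}/(2\pi)$,
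$$\frac{\bar F(x)\sqrt{\log(1/\bar F(x))}}{f(x)}\leq\xi\sqrt{\log(2\pi/\xi)+2\lambda}\leq C.$$
At the point where the standard normal tail equals $s\leq1/2$, the normal density is at most $Cs\sqrt{\log(1/s)}$. Thus the monotone map from $\mathcal{N}(0,1)$ to $f$ has bounded derivative. By Talagrand's Gaussian transport inequality \cite{bgl}, every $\mu_h$ satisfies the inequality in (c) with a universal constant.

Now generate $h$ from $z\sim\nu$ by the same rule as before, and let $\nu_h$ be the conditional law of $z$. By the chain rule, $\KL(\nu\|\mu)$ is the sum of $\E\,\KL(\nu_h\|\mu_h)$ and the relative entropy between the two laws of $h$. Couple these two laws by a pair $(h,h')$ with $\E\|h-h'\|^2\leq4\beta\,\KL(\nu\|\mu)$. Then transport $\nu_h$ to $\mu_h$, and $\mu_h$ to $\mu_{h'}$. The squared costs are at most $C\,\KL(\nu_h\|\mu_h)$ and $C\,\KL(\mu_h\|\mu_{h'})\leq C\|h-h'\|^2$. This proves (c).
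\end{proof}

The last lemma quotes two facts about a free semicircular family $s=(s_1,\ldots,s_m)$ with trace $\mathrm{tr}$.

\begin{lemma}\label{lem:free}
\begin{enumerate}
\item[(a)] \emph{(Strong asymptotic freeness \cite{bbvh}.)} Let $Z_1,\ldots,Z_m$ be independent centered Hermitian $n\times n$ Gaussian matrices. Suppose that $\op{\E Z_b^2-I}\to0$, and that the covariance matrix of the entries of each $Z_b$ has norm $o(\log^{-3}n)$. Then for every noncommutative polynomial $P$, we have $\op{P(Z)}\to\|P(s)\|$ and $n^{-1}\Tr P(Z)\to\mathrm{tr}\,P(s)$ in probability.
\item[(b)] \emph{(Haagerup--Bo\.zejko inequality \cite{bs}.)} Distinct nonempty words $s_{b_k}\cdots s_{b_1}$ with no two adjacent letters equal are orthonormal and have trace zero. A linear combination of such words of length $k$ has norm at most $k+1$ times the $\ell_2$ norm of its coefficients.
\end{enumerate}
\end{lemma}

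\subsection{Proof of Lemma \ref{lem:key}}\label{sec:pfkey}

Step 1 splits the noise, and Step 2 proves (\ref{eq:k1}) and (\ref{eq:k2}). Step 3 rewrites $F_t$ in terms of conditional covariances. Step 4 bounds the resulting quadratic forms, and Step 5 concludes. All constants in this proof are universal.

\paragraph{Step 1: Splitting the noise.} Write $W=\sqrt\epsilon\,W'+\sqrt{1-\epsilon}\,G$, where $W'$ and $G$ are independent standard complex Gaussian arrays. On the observed pairs, put
$$X_{jk}=z_j\bar z_k+\sigma\sqrt\epsilon\,W'_{jk},\qquad\text{so that}\qquad Y=X+\sigma\sqrt{1-\epsilon}\,G.$$
A superscript $b$ denotes restriction to block $b$. The state $m_s$ is a function of $m_{s-1}$ and $Y^{b(s)}$. Therefore, for every $\pi=(\pi_1,\ldots,\pi_t)$,
\begin{equation}
\{\Pi_t=\pi\}=\bigcap_{b=1}^T\{Y^b\in\mathcal{A}_{b,\pi}\}. \label{eq:rect}
\end{equation}
Here $\mathcal{A}_{b,\pi}$ is the set of values of block $b$ that lead from $\pi_{s-1}$ to $\pi_s$ at all steps $s\leq t$ with $b(s)=b$. This has two consequences.

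First, $G^1,\ldots,G^T$ are independent given $(\Pi_t,X,z)$. The conditional law of $G^b$ is the standard Gaussian law conditioned on $X^b+\sigma\sqrt{1-\epsilon}\,G^b\in\mathcal{A}_{b,\Pi_t}$. \emph{This law does not involve $z$.} It depends only on $X^b$ and $\Pi_s$, where $s\leq t$ is the last step at which block $b$ was read.

Second, for every $b$,
\begin{equation}
I(z;\Pi_t\mid X^b)\leq I_t. \label{eq:condinfo}
\end{equation}
Indeed, (\ref{eq:rect}) gives
$$\PP(\Pi_s=\pi\mid X^b,z)=\PP(Y^b\in\mathcal{A}_{b,\pi}\mid X^b)\prod_{b'\neq b}\PP(Y^{b'}\in\mathcal{A}_{b',\pi}\mid z),$$
and only the factor of block $b(s)$ changes at step $s$. If $b(s)=b$, the law of $m_s$ given $(\Pi_{s-1},X^b,z)$ does not depend on $z$, so $I(z;m_s\mid\Pi_{s-1},X^b)=0$. If $b(s)\neq b$, that law does not depend on $X^b$. Since conditioning reduces entropy, we then have $I(z;m_s\mid\Pi_{s-1},X^b)\leq I(z;m_s\mid\Pi_{s-1})$. Summing over $s$ proves (\ref{eq:condinfo}).

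\paragraph{Step 2: Decomposition of the Fisher information.} Let $N_b(j)$ be the set of neighbors of $j$ in block $b$. Define
$$G_j^b=(G_{jk})_{k\in N_b(j)},\qquad\zeta_j^b=(iz_j\bar z_k)_{k\in N_b(j)},\qquad\Gamma_j^b=\E[G_j^b\mid\Pi_t,X^b].$$
Given $(z,W')$, the data are Gaussian. Their score for $\theta_j$ is $\frac{2}{\sigma\sqrt{1-\epsilon}}\sum_b\langle G_j^b,\zeta_j^b\rangle$. The score of $\Pi_t$ is the conditional expectation of this variable given $(\Pi_t,z)$. Condition first on $(\Pi_t,X,z)$ and use Jensen's inequality. By Step 1,
$$J_t\leq\frac{4}{\sigma^2(1-\epsilon)}\sum_j\E\Big(\sum_b\langle\Gamma_j^b,\zeta_j^b\rangle\Big)^2.$$
For $b\neq b'$, conditional independence gives
$$\E\,\langle\Gamma_j^b,\zeta_j^b\rangle\langle\Gamma_j^{b'},\zeta_j^{b'}\rangle=\E\,\langle G_j^b,\zeta_j^b\rangle\langle G_j^{b'},\zeta_j^{b'}\rangle=0.$$
We define
$$F_t=\frac{4}{\sigma^2(1-\epsilon)}\sum_j\E\,\langle\Gamma_j^{b(t)},\zeta_j^{b(t)}\rangle^2.$$
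The vector $\Gamma_j^b$ is zero before block $b$ is first read, and it changes only when that block is read. This proves the second inequality in (\ref{eq:k1}).

The sharp logarithmic Sobolev inequality on the circle \cite{weissler} tensorizes. It says that a density $f$ with respect to the uniform law on $\CC_1^n$ satisfies $\int f\log f\leq\frac12\int\|\nabla_\theta\log f\|^2f$. Applied to the posterior given $\Pi_t$, it gives $2I_t\leq J_t$. Finally, $\E\langle\Gamma_j^b,\zeta_j^b\rangle^2\leq\E\langle G_j^b,\zeta_j^b\rangle^2\leq d/2$, which gives (\ref{eq:k2}).

\paragraph{Step 3: From means to covariances.} Fix $t$, let $b=b(t)$, and drop $b$ from $G_j^b$, $\Gamma_j^b$, $\zeta_j^b$ and $N_b(j)$. Define the real symmetric matrices
$$D_j=I-2\,\mathrm{Cov}(G_j\mid\Pi_t,X^b)\preceq I.$$
The vector $G_j$ has covariance $I/2$ and is independent of $(z,X^b)$. By Step 1, its law given $(\Pi_t,X^b)$ is unchanged by further conditioning on $z$. The law of total variance, applied given $z$ and given $X^b$, yields
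\begin{equation}
F_t=\frac{2}{\sigma^2(1-\epsilon)}\,\E\sum_j\zeta_j^{\T}D_j\zeta_j,\qquad\E[D_j\mid X^b]=2\,\E[\Gamma_j\Gamma_j^{\T}\mid X^b]. \label{eq:total}
\end{equation}

We now use the memory bound. Let $\kappa_j$ be the relative entropy of the law of $G_j$ given $(\Pi_t,X^b)$, with respect to the standard complex Gaussian law. Each coordinate of $G^b$ occurs in two of the vectors $G_j$. By Shearer's inequality for relative entropy with respect to a product measure,
\begin{equation}
\E\sum_j\kappa_j\leq2\,I(G^b;\Pi_t\mid X^b)\leq2tS. \label{eq:budget}
\end{equation}
Among laws with a given mean and covariance, the Gaussian law minimizes this relative entropy. So, with sums over the eigenvalues $\lambda$ of $D_j$,
\begin{equation}
\kappa_j\geq\|\Gamma_j\|^2+\frac12\sum_\lambda\big(-\lambda-\log(1-\lambda)\big)\geq\|\Gamma_j\|^2+\frac18\sum_\lambda\min(\lambda^2,|\lambda|). \label{eq:spec}
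\end{equation}
Let $P_j$ be the spectral projection of $D_j$ onto the eigenvalues larger than $\epsilon$. Let $\widetilde D_j$ be obtained from $D_j$ by clipping its eigenvalues to $[-\epsilon,\epsilon]$. Since $D_j\preceq I$, we have $D_j\preceq P_j+\widetilde D_j$. By (\ref{eq:spec}),
\begin{equation}
\Tr P_j\leq\frac{8\kappa_j}{\epsilon^2},\qquad\Tr\widetilde D_j^2\leq8\kappa_j,\qquad\Tr(\widetilde D_j-D_j)_+\leq\frac{8\kappa_j}{\epsilon}. \label{eq:three}
\end{equation}

\paragraph{Step 4: The two quadratic forms.} Regard $X^b$ as a Hermitian matrix that vanishes outside block $b$. The law $\mu$ of $z$ given $X^b$ has density proportional to $\exp(z^{\H}Hz)$, with $H=X^b/(\epsilon\sigma^2)$. By Lemma \ref{lem:graph}, with probability at least $1-n^{-10}$,
$$\op H\leq\frac{d}{\epsilon\sigma^2}+C\sqrt{\frac{d}{\epsilon\sigma^2}}\leq\epsilon,$$
provided that $C_0$ is large. Let $\mathcal{E}=\{\op H\leq\epsilon\}$. This event is determined by $X^b$.

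Fix a value of $(\Pi_t,X^b)$ in $\mathcal{E}$. Let $\nu$ be the conditional law of $z$, and put $\Delta=\KL(\nu\|\mu)$. The matrices $P_j$ and $\widetilde D_j$ are now fixed, and Lemma \ref{lem:gibbs} applies with $\beta=\epsilon$.

We begin with the large eigenvalues. Let $Q_j$ be the orthogonal projection onto the \emph{complex} span of the range of $P_j$. It commutes with multiplication by $iz_j$. Hence
$$\sum_j\zeta_j^{\T}P_j\zeta_j\leq\sum_j\|Q_j\bar z_{N(j)}\|^2=z^{\H}Bz,$$
where $B$ is the sum of the matrices $\bar Q_j$, each extended by zero to $\CC^n$. Every coordinate lies in at most $d$ of the sets $N(j)$, so $0\preceq B\preceq dI$. Also $\Tr B\leq\sum_j\Tr P_j$. Lemma \ref{lem:gibbs}(b), applied to $B/d$, and (\ref{eq:three}) give
\begin{equation}
\E_\nu\sum_j\zeta_j^{\T}P_j\zeta_j\leq(1+C\epsilon)\,d\Delta+\frac{C}{\epsilon^3}\sum_j\kappa_j. \label{eq:big}
\end{equation}

For the small eigenvalues, couple $z\sim\nu$ with $z'\sim\mu$ as in Lemma \ref{lem:gibbs}(c), and define $\zeta_j'$ from $z'$. We have $\sum_j\|\zeta_j-\zeta_j'\|^2\leq4d\|z-z'\|^2$. Since $\op{\widetilde D_j}\leq\epsilon$,
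$$\zeta_j^{\T}\widetilde D_j\zeta_j\leq\zeta_j'^{\T}\widetilde D_j\zeta_j'+\epsilon^{-1}\|\widetilde D_j\zeta_j'\|^2+2\epsilon\|\zeta_j-\zeta_j'\|^2.$$
Let $V_j=\E_\mu\,\zeta_j'\zeta_j'^{\T}$, which depends only on $X^b$. For any $y$ we have $|\langle y,\zeta_j'\rangle|\leq|\sum_ky_kz_k'|$. Thus $0\preceq V_j\preceq2I$ by Lemma \ref{lem:gibbs}(a). Taking expectations and using (\ref{eq:three}), we obtain
\begin{align}
\E_\nu\sum_j\zeta_j^{\T}\widetilde D_j\zeta_j&\leq\sum_j\Big(\Tr(D_jV_j)+2\Tr(\widetilde D_j-D_j)_++\frac2\epsilon\Tr\widetilde D_j^2\Big)+C\epsilon\,d\Delta\nonumber\\
&\leq\sum_j\Tr(D_jV_j)+\frac C\epsilon\sum_j\kappa_j+C\epsilon\,d\Delta. \label{eq:small}
\end{align}

\paragraph{Step 5: Combining the bounds.} For a single transcript, $\sum_j\Tr(D_jV_j)$ may be much larger than $tS$. Its average is not. Both $V_j$ and $\mathcal{E}$ are determined by $X^b$, so the second identity in (\ref{eq:total}) and (\ref{eq:spec}) give
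$$\E\big[\Tr(D_jV_j);\mathcal{E}\big]=2\,\E\big[\Gamma_j^{\T}V_j\Gamma_j;\mathcal{E}\big]\leq4\,\E\kappa_j.$$
By (\ref{eq:condinfo}), $\E\Delta=I(z;\Pi_t\mid X^b)\leq I_t$. Outside $\mathcal{E}$ we use $\sum_j\zeta_j^{\T}D_j\zeta_j\leq n^2$. Add (\ref{eq:big}) and (\ref{eq:small}), average, and apply (\ref{eq:budget}). The result is
$$\E\sum_j\zeta_j^{\T}D_j\zeta_j\leq(1+C\epsilon)\,d\,I_t+\frac{C\,tS}{\epsilon^3}.$$
By the first identity in (\ref{eq:total}), this is (\ref{eq:k3}). \qed

\subsection{Proof of Lemma \ref{lem:vt}}\label{sec:pfvt}

Let $y_j=\bar{\widehat z}_jz_j$, $s=\sum_jy_j$ and $V_j=\im(y_j\bar s)$. Write $\ell=\ell(\widehat z,z)$, so that $|s|=n-\ell/2$. With $\widehat z$ held fixed,
$$\sum_j\frac{\partial V_j}{\partial\theta_j}=|s|^2-n\geq n(n-1-\ell),\qquad\sum_jV_j^2\leq|s|^2\sum_j|y_j-\ph(s)|^2\leq n^2\ell.$$
Integration by parts on the torus and the Cauchy--Schwarz inequality give
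$$n(n-1-r)\leq-\E\sum_jV_j\frac{\partial}{\partial\theta_j}\log\PP(\Pi_t\mid z)\leq n\sqrt{rJ_t}.$$
\qed

\subsection{Proof of Lemma \ref{lem:burn}}\label{sec:pfburn}

We show that a large but fixed number $L$ of steps acts almost as a matrix of rank one, and then multiply these matrices. It is enough to treat small $\eta$, and to obtain $1+O(\eta)$ in place of $1+\eta$. The constants $c,C$ may depend on $\eta$ and $c_0$, but not on $L$.

\paragraph{Step 1: Parameters.} For a small constant $a_0$, set
$$T=\lceil\tau/a_0\rceil,\qquad a=\tau/T,\qquad w=\min\{T-1,\lceil a_0^{-2}\rceil\},\qquad r=\lfloor S/(n\log^{3/2}n)\rfloor.$$
Then $a_0/2\leq a\leq a_0$ and $aw\geq1+c_0/2$. Let $\rho>1$ solve $a\sum_{s=1}^w\rho^{-s}=1$. The triple $(a,w,\rho)$ stays in a compact set on which $\rho>1$.

Put $\gamma'=(1-\eta)\gamma$. Then
$$a\sum_{s=1}^we^{-\gamma's/T}\geq e^{-a_0}\,\tau\varphi(\gamma')\,\frac{1-e^{-\gamma'w/T}}{1-e^{-\gamma'}}.$$
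The last fraction is at least $1-a_0$ if $w=T-1$. Otherwise $\gamma'w/T\geq(\gamma'/\tau)/(2a_0)$, where $\gamma'/\tau$ is bounded below, so the fraction is again at least $1-o(1)$ as $a_0\to0$. By (\ref{eq:phi}), the right side exceeds one when $a_0$ is small. Hence
\begin{equation}
T\log\rho\geq(1-\eta)\gamma. \label{eq:rho}
\end{equation}

Let $\chi_m$ be the sum of $a^k$ over all $k\geq1$ and all sequences $0=t_1<\cdots<t_k=m$ whose gaps are at most $w$. Its generating function is
$$\sum_{m\geq0}\chi_my^m=\frac{a}{1-a\sum_{s=1}^wy^s}=\frac{a(1-y)}{1-(1+a)y+ay^{w+1}}.$$
The last denominator is negative at $y=\rho^{-1/2}$. By Rouch\'e's theorem, its only zero in $|y|\leq\rho^{-1/2}$ is the simple zero $1/\rho$. The residue theorem gives
\begin{equation}
\chi_m=\chi\rho^m+O(\rho^{m/2}),\qquad c\leq\chi\leq C. \label{eq:renewal}
\end{equation}

\paragraph{Step 2: The iteration without signal.} Let $A^b$ be the adjacency matrix of block $b$, and let $Z_b=(A^b\circ W)/\sqrt{np/T}$. By Lemma \ref{lem:graph}, with probability at least $1-n^{-9}$,
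$$\op{H_b-auu^{\H}-\sqrt aZ_b}\leq C/\sigma=o(1)\qquad\text{for all }b.$$
Stack $v_t,\ldots,v_{t-w+1}$ into a matrix $\mathbf{v}_t$. Let $\Sigma$ be the $w\times w$ shift with $\Sigma e_l=e_{l+1}$ and $\Sigma e_w=0$. Put $\mathbf{e}=e_1\otimes u$ and $\mathbf{f}=\mathbf{1}_w\otimes u$. Then $\mathbf{v}_t=M_t\mathbf{v}_{t-1}$, where, in operator norm,
$$M_t=N_t+a\,\mathbf{e}\mathbf{f}^{\H}+o(1),\qquad N_t=\Sigma\otimes I+\sqrt a\,e_1\mathbf{1}_w^{\T}\otimes Z_{b(t)}.$$
Write $N_{t,s}=N_t\cdots N_{s+1}$, with $N_{s,s}=I$. We claim that with probability at least $1-n^{-5}$, for all $0\leq t-s\leq2L$,
\begin{equation}
\op{N_{t,s}}\leq CL^2\rho^{(t-s)/2},\qquad(I_w\otimes u)^{\H}N_{t,s}(I_w\otimes u)=\Sigma^{t-s}+o(1). \label{eq:noise}
\end{equation}

Note that $\mathbf{1}_w^{\T}\Sigma^{m-1}e_1$ equals one for $1\leq m\leq w$ and zero for $m>w$. So each $n\times n$ block of $N_{t,s}-\Sigma^{t-s}\otimes I$ is a sum of terms $a^{k/2}Z_{b(t_k)}\cdots Z_{b(t_1)}$. Here $s<t_1<\cdots<t_k\leq t$, the gaps are at most $w$, $t_1\leq s+w$, and $t_k$ is determined by the block. Since $w<T$, adjacent letters differ, and different sequences give different words. By (\ref{eq:renewal}), the squares of the coefficients sum to at most $C\rho^{t-s}$. If the $Z_b$ are replaced by free semicircular variables, Lemma \ref{lem:free}(b) shows that the block has trace zero and norm at most $CL^2\rho^{(t-s)/2}$.

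We transfer this to matrices. Condition on a design that satisfies Lemma \ref{lem:graph}. The $Z_b$ then satisfy the hypotheses of Lemma \ref{lem:free}(a). The relevant polynomials $P$ have at most $2L$ variables, bounded degree and bounded coefficients. The lemma holds along every sequence of such designs and polynomials, so the convergence is uniform over them.

Let $\mathcal{K}$ be the event that $\op{Z_b}\leq C$ for all $b$. The joint law of the $Z_b$ is invariant under conjugation by a diagonal unitary matrix. Therefore $\E[P(Z);\mathcal{K}]$ is diagonal, and
$$\E[u^{\H}P(Z)u;\mathcal{K}]=\E[n^{-1}\Tr P(Z);\mathcal{K}]=o(1).$$
On $\mathcal{K}$, both $\op{P(Z)}$ and $u^{\H}P(Z)u$ are Lipschitz functions of $W$, with constant $O_L(\sqrt{T/(np)})\leq n^{-c}$. Extend them to the whole space and apply Gaussian concentration. With probability at least $1-n^{-8}$, each is within $o(1)$ of its limit. There are $O_L(T)$ different polynomials, and a union bound proves (\ref{eq:noise}).

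\paragraph{Step 3: One epoch of $L$ steps.} Expand $M_L\cdots M_1$, and group the terms by the first position $s$ and the last position $t$ at which $a\,\mathbf{e}\mathbf{f}^{\H}$ is chosen. Between consecutive positions $t'<t''$ there is a scalar factor $\mathbf{f}^{\H}N_{t''-1,t'}\mathbf{e}$. By (\ref{eq:noise}), it equals $\mathbb{I}\{t''-t'\leq w\}+o(1)$. Thus
$$M_L\cdots M_1=N_{L,0}+\sum_{1\leq s\leq t\leq L}\chi_{t-s}\,N_{L,t}\,\mathbf{e}\mathbf{f}^{\H}N_{s-1,0}+o(1).$$
Replace $\chi_{t-s}$ by $\chi\rho^{t-s}$, and add the corresponding terms with $s>t$. By (\ref{eq:renewal}) and (\ref{eq:noise}), each of these $L^2$ changes has norm at most $CL^4\rho^{L/2}$. The sum now factorizes:
$$Q_1:=\rho^{-L}M_L\cdots M_1=f_1g_1^{\H}+E_1,\qquad\op{E_1}\leq\delta:=CL^6\rho^{-L/2},$$
where
$$f_1=\chi\sum_{t=1}^L\rho^{t-L}N_{L,t}\mathbf{e},\qquad g_1^{\H}=\sum_{s=1}^L\rho^{-s}\mathbf{f}^{\H}N_{s-1,0}.$$
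The $l$th epoch has the same form $Q_l=f_lg_l^{\H}+E_l$.

Consider $k$ epochs, and put $f_0=g_{k+1}=\mathbf{e}$. By (\ref{eq:noise}), each $g_{l+1}^{\H}f_l$ is, up to $o(1)$, a sum of nonnegative terms. One of these terms is $1/\rho$, $\chi/\rho$ or $\chi$. So there is a number $B=CL^2\geq1$ such that
$$\|f_l\|\leq B,\qquad\|g_{l+1}\|\leq B,\qquad|g_{l+1}^{\H}f_l|\geq1/B\qquad(0\leq l\leq k).$$
Fix $L$ so large that $8B^4\delta\leq\rho^{-(1-\eta)L/2}$.

\paragraph{Step 4: The product of the epochs.} Let $y_0=f_0$, $y_l=Q_ly_{l-1}$ and $\alpha_l=g_{l+1}^{\H}y_l$. We show by induction that $\|y_l\|\leq4B^2|\alpha_l|$. This holds for $l=0$. If it holds for $l-1$, then
$$\|y_l-\alpha_{l-1}f_l\|\leq4B^2\delta|\alpha_{l-1}|\leq|\alpha_{l-1}|/(2B^2).$$
Hence $|\alpha_l|\geq|\alpha_{l-1}|/(2B)$ and $\|y_l\|\leq2B|\alpha_{l-1}|$, which completes the induction. In particular,
\begin{equation}
|\mathbf{e}^{\H}y_k|\geq\frac{\|y_k\|}{4B^2},\qquad\|y_k\|\geq(2B)^{-k-1}. \label{eq:cone}
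\end{equation}

Let $\lambda_1\geq\lambda_2$ be the two largest singular values of $\Phi=Q_k\cdots Q_1$. The product of the two largest singular values is submultiplicative, so $\lambda_1\lambda_2\leq(2B^2\delta)^k$. Since $\lambda_1\geq\|y_k\|$,
\begin{equation}
\frac{\lambda_2}{\lambda_1}\leq\frac{\lambda_2}{\|y_k\|}\leq4B^2(8B^4\delta)^k\leq4B^2\rho^{-(1-\eta)kL/2}. \label{eq:gap}
\end{equation}
Take $t_{\max}=kL$, where $k$ is the least integer with $\rho^{(1-\eta)kL}\geq(n/r)e^{2\eta\Lambda}$. We have $\log(n/r)=(1+o(1))\Lambda$ and $L/T=o(\Lambda/\gamma)$. By (\ref{eq:rho}), the number of passes is $t_{\max}/T\leq(1+O(\eta))\Lambda/\gamma$.

Let $\xi$ and $\xi'$ be the leading left and right singular vectors of $\Phi$. By (\ref{eq:gap}), $y_k/\|y_k\|$ is within $o(1)$ of $\xi$ up to a phase. The Gaussian matrix $\mathbf{v}_0$ is independent of $\Phi$. So with probability $1-O(e^{-\eta\Lambda})$,
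$$\|\xi'^{\H}\mathbf{v}_0\|^2\geq re^{-\eta\Lambda},\qquad\op{\mathbf{v}_0}\leq C\sqrt n.$$
By (\ref{eq:gap}) and the choice of $k$, the matrix $\Phi\mathbf{v}_0=\rho^{-kL}\mathbf{v}_{t_{\max}}$ then equals $\lambda_1\xi\xi'^{\H}\mathbf{v}_0$ up to a relative error $o(1)$ in operator norm. Its leading left singular vector is therefore within $o(1)$ of $\xi$ up to a phase. By (\ref{eq:cone}), the output satisfies $|x^{\H}u|\geq1/(5B^2)$.

It remains to count bits. There are $t_{\max}=O(\log n)$ steps, and $\op{M_t}\leq C$ on the event above. So all iterates are at most $n^{O(1)}$, and a rounding error is amplified by at most $n^{O(1)}$. The leading singular value of $\mathbf{v}_{t_{\max}}$ is at least $n^{-O(1)}$. Thus $O(\log n)$ bits per number suffice, with an arbitrary output in case of overflow. The singular vector is obtained from an $r\times r$ Gram matrix. The memory used is $O(nr\log n)=o(S)$, and the running time is polynomial. \qed

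\begin{thebibliography}{99}\small
\bibitem{alpc} E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}, 2019.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{bvh} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{bho} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{bb} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.
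\bibitem{bgj} G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{bs} P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.
\bibitem{boumal} N. Boumal. Nonconvex phase synchronization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{dh} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52, 2024.
\bibitem{fmw} Y. Fei, D. Minzer and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.
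\bibitem{gz} C. Gao and A. Y. Zhang. Exact minimax estimation for phase synchronization. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{gz2} C. Gao and A. Y. Zhang. SDP achieves exact minimax optimality in phase synchronization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{kw} P. Kacham and D. P. Woodruff. Approximating the top eigenvector in random order streams. \emph{NeurIPS}, 2024.
\bibitem{redemption} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang. Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci.} 110, 2013.
\bibitem{lr} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem{mktz} A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborov\'a. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. \emph{Allerton}, 2017.
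\bibitem{mcj} I. Mitliagkas, C. Caramanis and P. Jain. Memory limited, streaming PCA. \emph{NIPS}, 2013.
\bibitem{pwbm} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573, 2016.
\bibitem{px} E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. \emph{FOCS}, 2024.
\bibitem{raz} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{ssv} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{singer} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
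\bibitem{weissler} F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. \emph{J. Funct. Anal.} 37, 1980.
\bibitem{zhang} A. Y. Zhang. Exact minimax optimality of spectral methods in phase synchronization and orthogonal group synchronization. \emph{Ann. Statist.} 52, 2024.
\end{thebibliography}

\end{document}
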